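\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\spara}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\ours}{\textsf{DeficitLLM}}
\newcommand{\thrift}{\textsf{ThriftLLM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{DeficitLLM: A Prophet Inequality for Lossless Early Stopping\\ of Weighted LLM Votes with Leader-Aligned Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble of large language models (LLMs) often answers a classification query by a weighted vote. Calls are paid for individually, so it makes sense to stop once the uncalled models can no longer overturn the result. The bill then depends on the order of the calls. The constant-factor guarantees we know of for this problem are limited to two classes or to equal weights, use knowledge of the response distribution, and compare against other implementable policies.

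We compare against a clairvoyant who sees every response in advance and buys only the cheapest set that proves the result. Let $\OPT$ be her expected cost and $b_{\max}$ the largest cost of a call. Call the responses \emph{aligned} if an uncalled model is always at least as likely to back the current leader as any given rival. This covers the model of Huang et al.'s \thrift{} when every LLM beats random guessing, and several correlated extensions of it. For aligned responses, we give a deterministic algorithm that knows only the weights and costs and pays in expectation at most
\[
\min\bigl\{6.57\,\OPT,\ \ 2\,\OPT+5\sqrt{b_{\max}\OPT}\bigr\},
\]
for any positive weights and costs and any number of classes. The factor $2$ is optimal for every number of classes, and a square-root term is necessary from three classes on. For aligned responses, one fixed order also achieves a constant factor. Without alignment no policy does. For arbitrarily correlated responses with a unique winner, we instead compute from unlabeled queries an order within an absolute constant factor of the best fixed order.
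\end{abstract}

\section{Introduction}\label{sec:intro}

Data processing systems increasingly hand classification tasks, such as labeling a document or deciding whether two records describe one product, to large language models (LLMs). Several models voting together can be more reliable than any one of them. Each vote has a price, however, and prices differ by orders of magnitude.

Huang et al.~\cite{thrift} study this trade-off in \thrift{}. Their system selects an ensemble within a budget and aggregates its responses by maximum likelihood, which amounts to a weighted plurality vote. It calls the selected models from the most accurate to the least accurate, and stops when the remaining ones cannot overturn the leader. Stopping in this way loses no accuracy, and in their experiment it saves about $10\%$--$40\%$ of the budget. They prove that the answer is preserved, but give no bound on the cost.

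This leaves a basic question: \emph{how much must one pay to obtain the answer of an entire ensemble?} There is a natural floor. On each query, some cheapest set of responses proves the outcome of the vote, and no lossless procedure can pay less than that set costs. In entity matching, two cheap models that agree may settle one pair of records, while the next pair may need the most expensive model. Finding the cheapest set appears to require knowing the responses beforehand. Indeed, for general distributions no policy comes within a constant factor of this clairvoyant, or \emph{prophet}, benchmark, even for unweighted threshold functions of independent bits~\cite{hps}.

We show that the benchmark can be approached for the votes used by \thrift{}. When the weights are log-likelihood ratios, the class that leads the vote is also the most likely next response. We call this property \emph{alignment}. It is the only probabilistic property that our prophet inequalities need, and it survives several forms of correlation between models.

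The main technical obstacle is the number of classes $K$. A proof must rule out $K-1$ rivals, both the leader and the runner-up change over time, and weights and costs may span any number of scales. We control all rivals with a single smoothed maximum, measured in units of cost. Passing to models that offer less weight per unit of cost can only shrink the smoothing error. The error is therefore paid once, however many classes and scales there are.

Our contributions are as follows.
\begin{itemize}
\item We show that single-label responses are aligned whenever the probability of a response profile is a convex function of its vote totals. This includes the \thrift{} model, also with latent difficulty, shared distractors and herding (Section~\ref{sec:dist}).
\item For aligned responses, our algorithm \ours{} pays at most $6.57$ times the clairvoyant cost in expectation, and at most $2+o(1)$ times when single calls are cheap relative to that cost. The factor $2$ is optimal, even for policies that know the distribution and have unlimited computing power (Sections~\ref{sec:lower} and~\ref{sec:alg}).
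\item For aligned responses, a fixed ensemble of cost about $2B$ proves the result on almost every query on which some set of cost $B$ does, provided single calls are cheap relative to $B$. For arbitrary costs, one fixed order is within a constant factor of the clairvoyant (Section~\ref{sec:fixed}).
\item For arbitrary correlation and a unique winner, we approximate the best fixed order within an absolute constant, using no ground-truth labels (Section~\ref{sec:arb}).
\end{itemize}
Our subject is reproducing a given vote. We do not solve the problem in~\cite{thrift} of maximizing accuracy at a given budget, and we report no experiments. Proofs omitted from the main text appear in Appendix~\ref{app}.

\begin{table}[t]
\centering
\caption{Frequently used notation}
\begin{tabular}{@{}ll@{}}\toprule
Notation & Description\\\midrule
$L$, $K$ & numbers of models and classes\\
$w_i$, $b_i$, $x_i$ & weight, cost and response of model $i$\\
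$s_c(S)$, $U(S)$ & tally of class $c$ and uncalled weight after calling $S$\\
$D(S)$ & deficit of $S$\\
$\cert(x)$, $\OPT$ & cost of the cheapest certificate, and its expectation\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

Write $[n]=\{1,\dots,n\}$. There are $L$ models and $K\ge2$ classes. Model $i$ has a known weight $w_i>0$ and a known cost $b_i>0$. We write $w(S)$ and $b(S)$ for sums over a set $S$, and $b_{\min},b_{\max}$ for the extreme costs.

The \emph{response} of model $i$ is a vector $x_i\in\R^K_{\ge0}$ with $\sum_c x_{ic}\le1$. It is \emph{hard} if it is a coordinate vector $e_c$, that is, a single label. Other vectors represent soft votes and abstentions. The \emph{profile} $x=(x_1,\dots,x_L)$ is random, with finite support. Calling model $i$ reveals $x_i$.

After calling $S\subseteq[L]$, the \emph{tally} of class $c$ and the uncalled weight are
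\[
s_c(S)=\sigma_c+\sum_{i\in S}w_ix_{ic},\qquad U(S)=w([L]\setminus S).
\]
The known offset $\sigma\in\R^K$ can encode a prior or a tie-breaking rule. A class with the largest tally is a \emph{leader} of $S$, and the other classes are its \emph{rivals}. A leader of $[L]$ is a \emph{winner}.

\begin{definition}[Deficit and Certificate]
The deficit of $S$ is
\[
D(S)=\min_{a}\max_{c\ne a}\bigl(U(S)-s_a(S)+s_c(S)\bigr).
\]
The set $S$ is a certificate if $D(S)\le0$. The least cost of a certificate for the profile $x$ is $\cert(x)$.
\end{definition}

Any leader attains the minimum, so the deficit is the uncalled weight minus the lead over the runner-up. Thus $S$ is a certificate exactly when some class is a winner however the other models respond. Calling model $i$ lowers the expression $U-s_a+s_c$ by $w_i(1+x_{ia}-x_{ic})\in[0,2w_i]$. This gives the following fact.

\begin{fact}\label{fact}
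For $i\notin S$ we have $0\le D(S)-D(S\cup\{i\})\le2w_i$. Hence supersets of certificates are certificates, and $w(C\setminus S)\ge D(S)/2$ for every certificate $C$ and every set $S$.
\end{fact}

\begin{definition}[Lossless Ensemble Invocation]
A policy calls models one at a time, possibly adaptively and at random, until the called set is a certificate. It then outputs a leader. The goal is to minimize its expected cost.
\end{definition}

Every policy has expected cost at least $\OPT:=\E[\cert(x)]$. We assume $D(\emptyset)>0$, since otherwise no call is needed.

\section{Response Distributions and Alignment}\label{sec:dist}

\subsection{Aligned Responses}

\begin{definition}[Alignment]\label{def:align}
Let $0<\eta\le1$. The responses are $\eta$-aligned if
\begin{equation}\label{eq:align}
\E[\,x_{ia}-x_{ic}\mid x_S\,]\ge\eta-1
\end{equation}
for every set $S$, every value of $x_S=(x_j)_{j\in S}$ of positive probability, every $i\notin S$, every leader $a$ of $S$ and every class $c$. They are aligned if this holds with $\eta=1$.
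\end{definition}

When $\sigma=0$, renaming the classes changes no deficit. It therefore changes neither the certificates nor the calls made in Sections~\ref{sec:alg} and~\ref{sec:fixed}. So \emph{when $\sigma=0$, we first apply a uniformly random renaming of the classes to the profile}, and require~\eqref{eq:align} only of the resulting distribution.

Alignment does not refer to the ground truth or require independence. The relaxed version holds, for example, for hard responses in which no label ever has conditional probability above $1-\eta$.

\subsection{Likelihood-Weighted Votes}

In the \emph{\thrift{} model}~\cite{thrift}, the responses are hard and are independent given the true class $Y$. Model $i$ returns $Y$ with probability $p_i$, and otherwise returns a uniformly random wrong class. Throughout, we take $1/K<p_i<1$. The vote uses $\sigma=0$ and the classical log-odds weights~\cite{np}
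\[
w_i=\ln\frac{p_i(K-1)}{1-p_i}.
\]
The likelihood of class $c$ is then proportional to $e^{s_c(S)}$, and $D(S)\le0$ is the stopping test of~\cite{thrift} after taking logarithms.\footnote{Huang et al.\ assign a heuristic belief to classes without a vote. We use the exact likelihood for those classes too.}

\begin{proposition}\label{prop:convex}
Suppose that $\sigma=0$ and the responses are hard. Suppose also that each of the $K^L$ profiles has probability $\Phi(s)$, where $s$ is its final tally vector and $\Phi$ is convex on $\{s\ge0:\sum_cs_c=w([L])\}$. Then the responses are aligned.
\end{proposition}

The proposition covers three successively larger families.
\begin{enumerate}
\item In the \thrift{} model, $\Phi(s)$ is proportional to $\sum_c\Pr[Y=c]\,e^{s_c}$.
\item Let each query have a latent plausibility vector $v\in\R^K$ with an arbitrary distribution. Given $v$, let model $i$ independently return $c$ with probability proportional to $e^{w_iv_c}$. Then $\Phi$ is a positive mixture of the functions $e^{\langle v,s\rangle}$. A random multiple of $e_Y$ describes varying difficulty, as in~\cite{glad}. A large coordinate at a wrong class describes a distractor that misleads all models together.
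\item Multiply any of these functions by $e^{J\|s\|^2}$, with $J\ge0$, and normalize. This adds a direct tendency of the models to agree. The product is log-convex, hence convex.
\end{enumerate}

In the \thrift{} model, stopping at a certificate is forced by accuracy alone. Let $Y$ be uniform, and let $\xi(S)$ be the probability that the vote of $S$ is correct. Every profile has positive probability, so a procedure with accuracy $\xi([L])$ must output a winner on every profile. It behaves identically on all completions of what it has seen, so it can stop only at a certificate. Thus $\OPT$ is a lower bound on the expected cost of every procedure that matches the accuracy of the ensemble.

\section{Adaptive LLM Invocation}

We first determine what no policy can achieve. We then present an algorithm that matches this limit to first order, followed by non-adaptive versions.

\subsection{Limits on Every Policy}\label{sec:lower}

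The following bounds apply even to policies that know the distribution.

\begin{theorem}\label{thm:lower}
Fix an integer $k\ge1$ and $0<\varepsilon<1$.
\begin{enumerate}
\item[(i)] For each $K\ge2$ there is an instance of the \thrift{} model with $b_{\max}=1$ and $\OPT\le k+\varepsilon$ on which every policy has expected cost at least $\tau_{K,k}-\varepsilon$. Here $\tau_{K,k}\ge2k$ and $\tau_{K,1}\ge3-6/K$. For fixed $K\ge3$ and $k\to\infty$,
\[
\tau_{K,k}\ge2k+(1-o(1))\sqrt{k/(\pi K)}.
\]
\item[(ii)] For each $\eta\in(0,1]$ there is a two-class instance with independent, $\eta$-aligned responses, unit costs and $\OPT\le k+\varepsilon$ on which every policy has expected cost at least $2k/\eta-\varepsilon$.
\end{enumerate}
\end{theorem}

The factor $2$ has a simple source. The clairvoyant buys only votes for the leader, each of which lowers the deficit by twice its weight. A nearly random vote lowers it by about its weight.

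\subsection{Our Deficit Strategy}\label{sec:alg}

\spara{Vanilla Greedy} Two natural orders are by decreasing accuracy, as in \thrift{}, and by decreasing $w_i/b_i$. Both can be arbitrarily bad. Take the two-class \thrift{} model with weights $(2P\lambda,2P\lambda,\lambda)$ and costs $(1,P,1)$, where $P>1$. Both orders call models $1$ and $2$ and pay at least $P+1$. As $\lambda\to\infty$, models $1$ and $3$ agree with probability tending to one, and they then form a certificate. Hence $\OPT\to2$.

\spara{Our Algorithm} Algorithm~\ref{alg} treats half the deficit as an outstanding demand. It pays down the cost of each uncalled model, on paper, at a rate equal to the model's weight capped at this demand. It calls the first model whose balance reaches zero. This is the primal-dual rule for minimum knapsack~\cite{cs}, whose adaptive form appears in~\cite{dhk}. Our version uses no probabilities, and it represents all pairs of classes by one number.

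\begin{algorithm}[t]
\caption{Adaptive LLM Invocation -- \ours}\label{alg}
\KwIn{Weights $w_i$, costs $b_i$, offset $\sigma$, and a query}
\KwOut{A winner of the full vote}
$S\gets\emptyset$, and $\rho_i\gets b_i$ for all $i$\;
\While{$D(S)>0$}{
$r\gets D(S)/2$\;
$i^\ast\gets\arg\min_{i\notin S}\rho_i/\min\{w_i,r\}$, with ties broken by index\;
$y\gets\rho_{i^\ast}/\min\{w_{i^\ast},r\}$\;
$\rho_i\gets\rho_i-y\min\{w_i,r\}$ for all $i\notin S$\;
Call model $i^\ast$ and add it to $S$\;
}
\Return a leader of $S$\;
\end{algorithm}

For a sequence of calls $i_1,i_2,\dots$, write $S_t=\{i_1,\dots,i_t\}$ and $D_t=D(S_t)$. The first lemma relates the progress of the algorithm to the cheapest certificate.

\begin{lemma}\label{lem:dual}
Suppose Algorithm~\ref{alg} makes $T$ calls on a profile $x$. Let $y_t$ be the value of $y$ in iteration $t$, and let $\theta_t=y_1+\dots+y_t$. Then $b_{i_t}\le\min\{\theta_tw_{i_t},\,\cert(x)\}$ for all $t\le T$, and
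\[
\sum_{t<T}\theta_t(D_{t-1}-D_t)\le2\,\cert(x).
\]
\end{lemma}

\spara{A Surrogate for the Deficit} We would like each call to lower the deficit by its weight in expectation. Alignment gives this for two classes. With more classes it fails, because several rivals may be nearly tied, and a vote for any of them makes almost no progress. We therefore smooth the maximum over rivals, using the quadratic smoothing familiar from convex optimization and online learning~\cite{nesterov,cbl}. For $\kappa>0$ and $v\in\R^{K-1}$, let
\[
F_\kappa(v)=\max_{q}\ \bigl\{\langle q,v\rangle+\kappa(1-\|q\|^2)\bigr\},
\]
where $q$ ranges over probability vectors and $\|\cdot\|$ is the Euclidean norm.

Let $a(S)$ be the leader of $S$ with the smallest index. Let $d(S)\in\R^{K-1}$ have entries $U(S)-s_{a(S)}(S)+s_c(S)$ for $c\ne a(S)$, so that $\max d(S)=D(S)$. Given numbers $\theta_t,\kappa_t>0$, put $a_t=a(S_{t-1})$ and let $q_t$ be the maximizer defining $F_{\kappa_t}(\theta_td(S_{t-1}))$. Define
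\begin{equation}\label{eq:zeta}
\zeta_t=x_{i_ta_t}-\sum_{c\ne a_t}q_{tc}\,x_{i_tc}\ \in[-1,1].
\end{equation}
This compares the support that call $t$ gives the leader with the support it gives an average of the rivals. The next lemma holds for every profile.

\begin{lemma}\label{lem:core}
Starting from any set $S_0$, call distinct further models $i_1,\dots,i_n$, and let $S_t=S_{t-1}\cup\{i_t\}$. Let $\theta_t$ and $\kappa_t$ be positive and non-decreasing in $t$, with $b_{i_t}\le\theta_tw_{i_t}$. Then
\[
\sum_{t=1}^nb_{i_t}(1+\zeta_t)\le\sum_{t=1}^n\theta_t(D_{t-1}-D_t)+\kappa_n+\sum_{t=1}^n\frac{b_{i_t}^2}{4\kappa_t}.
\]
If $K=2$, the last two terms can be omitted.
\end{lemma}

\begin{proof}
The function $F_\kappa$ is symmetric and non-decreasing in each coordinate. Adding a constant to all coordinates adds that constant to its value. If $q$ is the maximizer at $v$, strong concavity shows that the objective at any other probability vector $q'$ is at most $F_\kappa(v)-\kappa\|q'-q\|^2$. Since $\langle q'-q,h\rangle-\kappa\|q'-q\|^2\le\|h\|^2/(4\kappa)$, we get
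\begin{equation}\label{eq:smooth}
F_\kappa(v+h)\le F_\kappa(v)+\langle q,h\rangle+\|h\|^2/(4\kappa).
\end{equation}
Define the smoothing error
\[
R_\kappa(v)=F_\kappa(v)-\max v=\max_q\Bigl\{\sum_cq_c(v_c-\max v)+\kappa(1-\|q\|^2)\Bigr\}.
\]
It lies in $[0,\kappa]$. The inner sum is non-positive, so
\begin{equation}\label{eq:scale}
R_{\kappa'}(\theta'v)\le R_\kappa(\theta v)+\kappa'-\kappa
\qquad\text{whenever }\theta'\ge\theta>0\text{ and }\kappa'\ge\kappa.
\end{equation}

Consider call $t$. Write $i=i_t$, $a=a_t$ and $d_t=d(S_t)$. Measured against the old leader $a$, the entries after the call are
\[
\tilde d_c=U(S_t)-s_a(S_t)+s_c(S_t)=d_{t-1,c}-w_i(1+x_{ia}-x_{ic}),\qquad c\ne a.
\]
We claim that $d_t\le\tilde d$ coordinatewise after reordering. If $a(S_t)=a$, the vectors are equal. Otherwise let $a'=a(S_t)$, so that $s_{a'}(S_t)\ge s_a(S_t)$. Then $d_{t,c}\le\tilde d_c$ for $c\notin\{a,a'\}$, and $d_{t,a}\le U(S_t)\le\tilde d_{a'}$. This proves the claim.

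Since $1+x_{ia}-x_{ic}\ge0$ and $\theta_tw_i\ge b_i$, we also have
\[
\theta_t\tilde d_c\le\theta_td_{t-1,c}-b_i(1+x_{ia})+b_ix_{ic}.
\]
For $K=2$ this already gives $b_i(1+\zeta_t)\le\theta_t(D_{t-1}-D_t)$. In general, apply~\eqref{eq:smooth} with $h=(b_ix_{ic})_{c\ne a}$, whose norm is at most $b_i$:
\[
F_{\kappa_t}(\theta_td_t)\le F_{\kappa_t}(\theta_td_{t-1})-b_i(1+\zeta_t)+\frac{b_i^2}{4\kappa_t}.
\]
Equivalently,
\[
b_i(1+\zeta_t)\le\theta_t(D_{t-1}-D_t)+R_{\kappa_t}(\theta_td_{t-1})-R_{\kappa_t}(\theta_td_t)+\frac{b_i^2}{4\kappa_t}.
\]
Summed over $t$, the terms involving $R$ equal
\[
R_{\kappa_1}(\theta_1d_0)+\sum_{t<n}\bigl[R_{\kappa_{t+1}}(\theta_{t+1}d_t)-R_{\kappa_t}(\theta_td_t)\bigr]-R_{\kappa_n}(\theta_nd_n).
\]
By~\eqref{eq:scale}, this is at most $\kappa_1+\sum_{t<n}(\kappa_{t+1}-\kappa_t)=\kappa_n$.
\end{proof}

\spara{Approximation Guarantee} Under alignment, each $\zeta_t$ has non-negative conditional mean. The two lemmas then give our main result.

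\begin{theorem}\label{thm:main}
Let the responses be $\eta$-aligned. Let $\ALG$ be the expected cost of \ours{}, and let $m=\min\{b_{\max},\OPT\}$. Then
\begin{equation}\label{eq:main}
\eta\,\ALG\le2\,\OPT+2m+\sqrt{m\,\ALG},
\end{equation}
and the square root can be omitted if $K=2$. In particular, for aligned responses and every $K$,
\[
\ALG\le\min\bigl\{6.57\,\OPT,\ \ 2\,\OPT+5\sqrt{b_{\max}\OPT}\bigr\}.
\]
For aligned responses and $K=2$, we have $\ALG\le\min\{4\,\OPT,\ 2\,\OPT+2b_{\max}\}$.
\end{theorem}

For fixed $\eta$, the guaranteed ratio tends to $2/\eta$ as $b_{\max}/\OPT\to0$. By Theorem~\ref{thm:lower}, this limit is optimal. For $\eta=1$ and each fixed $K\ge3$, the square-root term is also optimal up to a factor depending only on $K$.

\spara{Time Complexity} The surrogate is used only in the analysis. The algorithm needs the two largest tallies and $O(L)$ arithmetic operations per call. For hard responses and $\sigma=0$, it uses $O(L^2)$ operations in total, whatever the value of $K$. The classes may therefore be all strings up to a given length.

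\subsection{Fixed Ensembles and Fixed Orders}\label{sec:fixed}

A system with a hard budget may have to choose its ensemble before seeing any response. Lemma~\ref{lem:core} applies here too. Given $B>0$ and $\delta\in(0,1)$, put
\[
\beta=\min\{B,b_{\max}\},\qquad
H=\Bigl(\sqrt{2B}+\bigl(1+\sqrt{2\ln(1/\delta)}\bigr)\sqrt\beta\Bigr)^2.
\]
Given also a set $S_0$, list the models outside $S_0$ of cost at most $B$ in non-decreasing order of $b_i/w_i$. Let $G(S_0,B,\delta)$ be the shortest prefix of cost at least $H$, or the whole list if there is no such prefix. Its cost is at most $H+\beta$.

\begin{theorem}\label{thm:set}
Let the responses be aligned, and let $G=G(S_0,B,\delta)$. For every value of $x_{S_0}$ of positive probability,
\[
\Pr\bigl[\cert(x)\le B\text{ and }S_0\cup G\text{ is not a certificate}\ \big|\ x_{S_0}\bigr]\le\delta.
\]
\end{theorem}

With $S_0=\emptyset$, one ensemble competes with all ensembles of cost $B$, even when these are chosen separately for each query in hindsight. Its cost is at most $(2+o(1))B$ if $b_{\max}\ln(e/\delta)=o(B)$, and is always $O(B\ln(e/\delta))$. In the \thrift{} model, a certificate yields a maximum-likelihood class for the full pool. Hence
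\[
\xi(G)\ge\xi([L])-\delta-\Pr[\cert(x)>B].
\]

Doubling the budget, as in~\cite{ggn}, turns these ensembles into an order. For $k=0,1,\dots$, let $B_k=2^kb_{\min}$ and
\[
G_k=G(G_0\cup\dots\cup G_{k-1},\,B_k,\,1/4).
\]

\begin{theorem}\label{thm:order}
For aligned responses, calling $G_0,G_1,\dots$ until a certificate is obtained has expected cost at most $144\,\OPT$. This holds even if each $G_k$ is called in full, as one parallel batch.
\end{theorem}

This order depends only on the weights and costs, so the same order serves all aligned distributions.

\subsection{Extension to Arbitrary Correlation}\label{sec:arb}

Alignment can fail, for instance when one model copies another. Theorem~\ref{thm:lower}(ii) rules out a constant factor against the clairvoyant over all distributions. We therefore compare with the best \emph{fixed order}, where an order is followed until its prefix is a certificate.

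The input is a table of the responses of all $L$ models to $N$ past queries. No true labels are needed. We assume rational data and a unique winner on each profile. Uniqueness can be ensured by encoding a fixed tie-breaking rule in $\sigma$.

\begin{theorem}\label{thm:arb}
Given any $N$ profiles, each with a unique winner, a randomized polynomial-time algorithm finds an order whose average cost on them is, in expectation, at most $448$ times that of the best fixed order. This holds for all $K$, weights and costs. For every $\varepsilon>0$, approximating the best order within $4-\varepsilon$ is NP-hard, even with two classes, unit weights and unit costs, when offsets are allowed.
\end{theorem}

The proof follows the rounding scheme of Bansal, Gupta and Krishnaswamy~\cite{bgk}. Treating the rivals separately would lose a factor of order $\log K$. We avoid this loss by showing that, for a given fractional solution, three covering conditions suffice to eliminate all rivals. We have not optimized the constant.

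The guarantee extends to future queries drawn from the same distribution. There are $L!$ orders, and the cost of each lies in $[b_{\min},b([L])]$. By a multiplicative Chernoff bound and a union bound,
\[
N=O\Bigl(\frac{b([L])}{\varepsilon^2b_{\min}}\bigl(L\ln L+\ln(2/\delta)\bigr)\Bigr)
\]
independent queries suffice to estimate the expected cost of every order within a factor $1\pm\varepsilon$, with probability at least $1-\delta$.

\section{Related Work}

\spara{LLM Ensembles} The response model and the stopping test that motivate this paper come from \thrift{}~\cite{thrift}. Its selection problem is closely related to jury selection in crowdsourcing~\cite{jury}. FrugalGPT~\cite{frugal} learns a cascade and returns the answer of the last model called. Dean et al.~\cite{dean} allocate queries across models to meet accuracy targets, and Turkmen et al.~\cite{turkmen} select correlated models by mutual information. Li et al.~\cite{li} study sequential binary classification with LLMs that can be queried repeatedly. Khalaf et al.~\cite{khalaf} compute optimal sequential policies by a dynamic program with exponentially many states. Kalman and Moscovich~\cite{km} optimize stopping rules for binary ensembles. These works trade accuracy for cost, whereas we keep the vote unchanged and compare with a clairvoyant.

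\spara{Stochastic Function Evaluation} For independent inputs with a known distribution, Deshpande, Hellerstein and Kletenik~\cite{dhk} give a $3$-approximation for evaluating a linear threshold function, which is the two-class case. Their Adaptive Dual Greedy is the closest algorithm to ours. Ghuge, Gupta and Nagarajan~\cite{ggn} give a non-adaptive constant-factor approximation for weighted score classification, and an $O(d^2\log d)$-approximation for explaining a function of $d$ halfspaces. The closest problem is that of Hellerstein, Liu and Schewior~\cite{hls}, who obtain constant factors for elections with many candidates and independent, unweighted votes. All three compare with the best adaptive policy. They allow arbitrary product distributions, a class that neither contains the aligned distributions nor is contained in them.

For correlated inputs, Ghuge, Moondra and Singh~\cite{gms} obtain a constant factor for non-adaptive certification of unweighted $k$-of-$n$ functions and a logarithmic factor for matroids. The former problem is closely tied to generalized min-sum set cover~\cite{bgk}. Submodular ranking~\cite{ag} accommodates weights, with a factor logarithmic in the inverse of the smallest marginal gain. The factor in Theorem~\ref{thm:arb} depends on neither the weights nor the number of classes.

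\spara{Clairvoyant Benchmarks} Charikar et al.~\cite{charikar} introduced competitive analysis against the cheapest certificate for worst-case inputs. Kaplan, Kushilevitz and Mansour~\cite{kkm} use expected certificate cost to obtain logarithmic bounds for certain Boolean formulas. Megow and Schl\"oter~\cite{ms} compare with the expected offline optimum when searching for a set of minimum total value. Their ratio is polylogarithmic and depends on a balance parameter that plays a role similar to our $\eta$. Hellerstein, Plank and Schewior~\cite{hps} observe that a constant ratio against the prophet is impossible for general $k$-of-$n$ instances; Theorem~\ref{thm:lower}(ii) is a quantitative form of this observation. We know of no earlier constant-factor bound against this benchmark for weighted plurality.

\section{Conclusion}

When responses are aligned, the result of a weighted vote can be found for a constant multiple of what it costs to prove it in hindsight, regardless of the number of classes. As individual calls become cheap relative to that cost, the optimal multiple tends to exactly $2$. Under arbitrary correlation, the best fixed order can still be approximated within a constant from unlabeled queries. Two constants remain undetermined. The best ratio over all aligned instances lies between $3$ and $6.57$. For fixed orders under arbitrary correlation, there is a gap between the hardness threshold $4$ and our factor $448$.

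\appendix
\section{Appendix: Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Random renaming replaces $\Phi$ by its average over all coordinate permutations. We may therefore assume that $\Phi$ is symmetric and convex.

Fix $S$, $x_S$ and $i\notin S$. For $v\ge0$ with coordinate sum $w(S)+w_i$, define
\[
\Psi(v)=\sum\Phi\Bigl(v+\sum_{j\notin S\cup\{i\}}w_jx_j\Bigr),
\]
where the outer sum runs over all hard responses of the models outside $S\cup\{i\}$. The function $\Psi$ is symmetric and convex. Writing $s=s(S)$, the probability $\Pr[x_i=e_c\mid x_S]$ is proportional to $\Psi(s+w_ie_c)$.

Let $a$ be a leader and $c\ne a$. Since $s_c\le s_a\le s_a+w_i$, the pair $(s_a,s_c+w_i)$ lies on the segment between $(s_a+w_i,s_c)$ and $(s_c,s_a+w_i)$. Thus $s+w_ie_c$ is a convex combination of $s+w_ie_a$ and a permutation of that vector. It follows that $\Psi(s+w_ie_c)\le\Psi(s+w_ie_a)$.
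\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $X_1,X_2,\dots$ be independent and uniform on $[K]$. For $c\ne1$, put
\[
W_c(t)=\sum_{j\le t}\bigl(1+\mathbf 1[X_j=1]-\mathbf 1[X_j=c]\bigr).
\]
Let $T$ be the first time at which $W_c(t)\ge2k$ for every $c\ne1$, and let $\tau_{K,k}=\E T$. We have $T\ge k$. Also $\E T<\infty$, because $k$ occurrences of class $1$ suffice.

The increments have mean one, so Wald's identity gives $\E T=\E W_c(T)\ge2k$. If $k=1$ and $X_1,X_2\ne1$, then $W_{X_1}(2)\le1$ and $T\ge3$. Hence $\tau_{K,1}\ge3(1-2/K)$.

For $K\ge3$, the process $|W_2-W_3|$ is a submartingale with bounded increments. Therefore
\[
\E T=\tfrac12\E[W_2(T)+W_3(T)]\ge2k+\tfrac12\E|W_2(T)-W_3(T)|\ge2k+\tfrac12\E|W_2(k)-W_3(k)|.
\]
The increments of $W_2-W_3$ have mean zero and variance $2/K$. By the central limit theorem, the last term is at least $(1-o(1))\sqrt{k/(\pi K)}$.

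Now take $\sigma=0$ and $n>2k$ models of weight and cost $1$. Add a special model of weight $n-2k$ and cost $\varepsilon/2$. First let all responses be hard, independent and uniform. Condition on the special response, and name its class $1$.

Except with probability exponentially small in $n$, at least $k$ unit models vote for class $1$. Any $k$ of them form a certificate together with the special model. Since all certificates cost at most $n+1$, we get $\OPT\le k+\varepsilon/2+o(1)$ as $n\to\infty$.

For any policy, the unit responses in the order of calling are distributed as $X_1,X_2,\dots$. Suppose it stops after $t<n-2k$ unit calls. Adding the special model to its called set gives a certificate with leader $1$ and deficit $\max_{c\ne1}(2k-W_c(t))$. Hence $t\ge T$. The expected cost is thus at least $\E\min\{T,n-2k\}$, which tends to $\tau_{K,k}$.

Finally, fix a sufficiently large $n$ and multiply all weights by $\lambda>0$. This changes no certificate. The \thrift{} model with these weights has $p_i=e^{\lambda w_i}/(e^{\lambda w_i}+K-1)$. As $\lambda\to0$, its profile distribution tends to the uniform one in total variation. Costs are bounded by $n+1$, so the expected costs converge uniformly over policies. A small enough $\lambda$ gives the claim.

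(ii) Take $n>2k$ unit models and $\sigma=(n-2k,0)$. Each model independently votes for class $1$ with probability $\eta/2$, and for class $2$ otherwise. The difference between the two probabilities is $\pm(1-\eta)$, so~\eqref{eq:align} holds for either leader. As above, $\OPT\le k+o(1)$ as $n\to\infty$. A policy that makes fewer than $n-2k$ calls must see $k$ votes for class $1$. The waiting time for these votes has mean $2k/\eta$, and the claim follows for large $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $r_t=D_{t-1}/2>0$ and $V=\sum_{t\le T}y_tr_t$. The balances stay non-negative, so $y_t\ge0$ and
\[
\sum_{t\le T:\ i\notin S_{t-1}}y_t\min\{w_i,r_t\}\le b_i\qquad\text{for all }i.
\]
Equality holds for every called model. Hence $b_{i_t}\le\theta_tw_{i_t}$ and $b_{i_t}\le V$.

Let $C$ be a cheapest certificate. Fact~\ref{fact} gives $w(C\setminus S_{t-1})\ge r_t$. This inequality remains true when each weight is capped at $r_t$. Therefore
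\[
V\le\sum_{t\le T}y_t\sum_{i\in C\setminus S_{t-1}}\min\{w_i,r_t\}\le b(C)=\cert(x).
\]
Finally, $D_{T-1}>0$, so summation by parts gives
\[
\sum_{t<T}\theta_t(D_{t-1}-D_t)=\sum_{t<T}y_t(D_{t-1}-D_{T-1})\le2V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a constant $\alpha>0$. Let $M_t=\max_{j\le t}b_{i_j}$ and $\kappa_t=\alpha M_t$. Take $\theta_t$ from Lemma~\ref{lem:dual}, and define $\zeta_1,\dots,\zeta_T$ by~\eqref{eq:zeta}. Both sequences $\theta_t,\kappa_t$ are positive and non-decreasing.

Apply Lemma~\ref{lem:core} to the first $T-1$ calls, if there are any. For the last call, use $b_{i_T}(1+\zeta_T)\le2M_T$. Since $b_{i_t}^2/\kappa_t\le b_{i_t}/\alpha$, Lemma~\ref{lem:dual} gives, on every profile,
\begin{equation}\label{eq:path}
\sum_{t\le T}b_{i_t}(1+\zeta_t)\le2\,\cert(x)+(2+\alpha)M_T+\frac{b(S_T)}{4\alpha}.
\end{equation}

The event $\{t\le T\}$ and the quantities $i_t,\theta_t,\kappa_t,a_t,q_t$ are determined by the first $t-1$ responses. Because the algorithm is deterministic, conditioning on this history is the same as conditioning on the responses of the particular set $S_{t-1}$. Averaging~\eqref{eq:align} over $c$ with weights $q_{tc}$ shows that $1+\zeta_t$ has conditional mean at least $\eta$. Thus the left side of~\eqref{eq:path} has expectation at least $\eta\,\ALG$.

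Lemma~\ref{lem:dual} also gives $\E M_T\le m$. Hence
\[
\eta\,\ALG\le2\,\OPT+2m+\alpha m+\ALG/(4\alpha).
\]
The algorithm does not depend on $\alpha$, so we may take $\alpha=\frac12\sqrt{\ALG/m}$. This proves~\eqref{eq:main}. For $K=2$, both terms involving $\alpha$ are absent.

Now let $\eta=1$ and $z=\ALG/\OPT$. Then $z\le4+\sqrt z$, so $z\le(9+\sqrt{17})/2<6.57$. Moreover, $m\le\sqrt{b_{\max}\OPT}$ and $\sqrt{m\,\ALG}\le\sqrt{6.57\,b_{\max}\OPT}$. Substituting these into~\eqref{eq:main} gives the second bound, since $2+\sqrt{6.57}<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
If $G$ is the whole list, then $S_0\cup G$ contains every certificate of cost at most $B$, and the event is empty. Otherwise, let $G=\{i_1,\dots,i_n\}$ in list order. Put
\[
h=b(G)\ge H,\qquad Q=\sum_tb_{i_t}^2\le\beta h,\qquad
\theta_t=b_{i_t}/w_{i_t},\qquad\kappa_t=\sqrt Q/2,
\]
and let $\theta_0=0$.

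Suppose that $D_n>0$ and that $C$ is a certificate with $b(C)\le B$. Every $i\in C\setminus S_{t-1}$ is on the list at position $t$ or later, so $b_i/w_i\ge\theta_t$. Summation by parts and Fact~\ref{fact} give
\[
\sum_t\theta_t(D_{t-1}-D_t)
=\sum_t(\theta_t-\theta_{t-1})(D_{t-1}-D_n)
\le2\sum_t(\theta_t-\theta_{t-1})\,w(C\setminus S_{t-1})\le2B.
\]
Lemma~\ref{lem:core} now yields $h+\sum_tb_{i_t}\zeta_t\le2B+\sqrt Q$.

Let $z=\sqrt{2\ln(1/\delta)}$. Since $\sqrt h\ge\sqrt{2B}+(1+z)\sqrt\beta$, we have
\[
h-(1+z)\sqrt Q\ge\sqrt h\,\bigl(\sqrt h-(1+z)\sqrt\beta\bigr)\ge2B.
\]
The event in the theorem therefore implies $\sum_tb_{i_t}\zeta_t\le-z\sqrt Q$. Given $x_{S_{t-1}}$, the variable $\zeta_t$ lies in $[-1,1]$ and has non-negative mean. By the Azuma--Hoeffding inequality, the last event has probability at most $e^{-z^2/2}=\delta$, conditionally on $x_{S_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
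For $\delta=1/4$ we have $H+\beta\le\bigl((\sqrt2+1+\sqrt{2\ln4})^2+1\bigr)B<18B$. Let $f_k$ be the probability that $G_0\cup\dots\cup G_{k-1}$ is not a certificate. Then $f_0=1$. Also $f_k=0$ for large $k$, because eventually all models have been listed. Theorem~\ref{thm:set} gives
\[
f_{k+1}\le\Pr[\cert(x)>B_k]+f_k/4.
\]
Let $Z=\sum_kB_kf_k$. Multiplying by $B_{k+1}=2B_k$ and summing, we obtain
\[
Z\le\E\Bigl[B_0+2\sum_{k:\,B_k<\cert(x)}B_k\Bigr]+Z/2\le4\,\OPT+Z/2.
\]
The second inequality uses $\cert(x)\ge B_0$, which makes the inner sum at most $2\,\cert(x)-B_0$. The expected cost is thus at most $18Z\le144\,\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arb}]
Scale the costs so that $b_{\min}=1$, and let $\ell=\lceil\log_2b([L])\rceil$. For profile $j$ with winner $a$, and for $c\ne a$, define
\[
g^j_{ic}=w_i(1+x^j_{ia}-x^j_{ic}),\qquad
d^j_c(A)=U(A)-s^j_a(A)+s^j_c(A)=d^j_c(\emptyset)-\sum_{i\in A}g^j_{ic}.
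\]
Since the winner is unique, $A$ is a certificate for profile $j$ exactly when $d^j_c(A)\le0$ for all $c\ne a$.

\emph{Relaxation.} Use variables $z_{ik},u_{jk}\in[0,1]$ for $0\le k\le\ell$. Minimize $\sum_jV_j$, where $V_j=1+\sum_k2^ku_{jk}$, subject to
\[
\sum_ib_iz_{ik}\le2^k,\qquad u_{j0}\ge u_{j1}\ge\dots\ge u_{j\ell}=0,
\]
and the knapsack-cover inequalities~\cite{carr}
\begin{equation}\label{eq:kc}
\sum_{i\notin A}\min\{g^j_{ic},d^j_c(A)\}\,z_{ik}\ge(1-u_{jk})\,d^j_c(A)
\qquad\text{whenever }d^j_c(A)>0.
\end{equation}
Any order gives a feasible point. Let $z_{\cdot k}$ indicate its longest prefix of cost at most $2^k$, and let $u_{jk}$ indicate that this prefix is not a certificate for $j$. Then $V_j$ is an integer and is at most twice the cost of the order on $j$. Let $V^\ast$ be the objective value obtained in this way from a best order.

Put $A_k=\{i:48z_{ik}\ge1\}$. We need~\eqref{eq:kc} only for $A=A_k$. As in~\cite{carr,bgk}, fix an integer bound on the objective and run the ellipsoid method, checking~\eqref{eq:kc} only for the sets $A_k$ of the current point. In polynomial time, it either finds a point passing all checks or proves that the full relaxation is infeasible with this bound. Binary search therefore finds a point passing all checks with $\sum_jV_j\le V^\ast$.

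\emph{Rounding.} Put model $i$ in the set $I_k$ with probability $\min\{1,48z_{ik}\}$, independently over all $i$ and $k\le\ell$. Let $I_{\ell+1}=[L]$. Output the order $I_0,I_1,\dots,I_{\ell+1}$ with repetitions removed. For every $k$ we have $\E\,b(I_k)\le48\cdot2^k$.

\emph{Claim: if $u_{jk}\le1/2$, then $I_k$ is a certificate for $j$ with probability at least $7/8$.}

Drop the indices $j$ and $k$. We have $A\subseteq I$, so we may assume that $\Delta=\max_{c\ne a}d_c(A)>0$. For $i\notin A$, let $m_i=\min\{w_i/\Delta,1\}$. Apply~\eqref{eq:kc} to a rival attaining $\Delta$. Since $g_{ic}\le2w_i$, this gives
\[
\mu:=\sum_{i\notin A}m_iz_i\ge1/4.
\]
Assign to each rival $c$ the share $\nu_c=\mu^{-1}\sum_{i\notin A}m_iz_ix_{ic}$. The shares sum to at most one, so at most one rival has share above $1/2$. Call that rival \emph{heavy}.

Put the other rivals in singleton groups, and repeatedly merge two groups whose combined share is at most $1/2$. At the end, each group has share at most $1/2$, and any two groups together have share above $1/2$. There are thus at most three groups, and at most one if a heavy rival exists.

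For each group $\Gamma$, let
\[
Z_\Gamma=\sum_{i\in I\setminus A}m_i\Bigl(1-\sum_{c\in\Gamma}x_{ic}\Bigr).
\]
Its mean is at least $48\mu/2\ge6$. If $Z_\Gamma\ge1$, then every $c\in\Gamma$ satisfies
\[
\sum_{i\in I\setminus A}g_{ic}\ge\sum_{i\in I\setminus A}w_i(1-x_{ic})\ge\Delta Z_\Gamma\ge d_c(A),
\]
and so $d_c(I)\le0$. For a heavy rival $c$ with $d_c(A)>0$, use instead
\[
Z_c=\sum_{i\in I\setminus A}\min\{g_{ic}/d_c(A),1\}.
\]
By~\eqref{eq:kc}, its mean is at least $24$. Again, $Z_c\ge1$ implies $d_c(I)\le0$.

We have defined at most three variables. Each is a sum $Z$ of independent $[0,1]$-valued terms with $\E Z\ge6$. Using $6^{-v}\le1-5v/6$ on $[0,1]$, we get
\[
\Pr[Z<1]\le6\,\E[6^{-Z}]\le6e^{-5\E Z/6}\le6e^{-5}.
\]
Since $18e^{-5}<1/8$, the claim follows.

\emph{Cost.} Let $k_j$ be the first $k$ with $u_{jk}\le1/2$. Then $V_j\ge1+(2^{k_j}-1)/2\ge2^{k_j}/2$. By the claim, profile $j$ reaches stage $k_j+t$ with probability at most $8^{-t}$. This event is independent of the set drawn in that stage. The expected cost on profile $j$ is therefore at most
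\[
48\cdot2^{k_j}\Bigl(2+\sum_{t\ge1}4^{-t}\Bigr)=112\cdot2^{k_j}\le224\,V_j.
\]
Summing over $j$ gives the factor $448$.

\emph{Hardness.} In min-sum set cover, we must order $L$ sets that cover a ground set so as to minimize the average, over elements, of the position of the first set containing the element. Approximating this within $4-\varepsilon$ is NP-hard~\cite{flt}.

Create one model of unit weight and cost per set, and one profile per element. A model votes for class $1$ if its set contains the element, and for class $2$ otherwise. Take $\sigma=(L-1,0)$. Class $1$ is then the unique winner on every profile. A set of models containing $t$ votes for class $1$ has $d_2=1-2t$, so it is a certificate exactly when $t\ge1$. The two objectives coincide.
\end{proof}

\end{document}
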